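\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On Queue-Size Scaling for Input-Queued Switches\\ with Port-Wise Independent Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $n\times n$ input-queued switch with uniform Bernoulli arrivals and load $\rho=1-1/f\ge 1/2$. The $O(n^{1.5}f\log f)$ bound of Shah, Tsitsiklis and Zhong on the expected total queue size, valid for $f\ge n$, needs independence only among arrival processes that share a port. We show that under this hypothesis the best possible guarantee is $n(f+\min\{f^2,n^{2/3}\})$, up to a factor polylogarithmic in $n$. The main result is an example in which the arrival processes are independent at every port, and also pairwise independent, but every policy, even a clairvoyant one, holds $\Omega(n\min\{f^2,n^{2/3}/\log^{4/3}n\})$ packets on average. Thus the scaling $nf$, conjectured for fully independent traffic, can fail by a polynomial factor, and for $f\le n^{1/3}$ plain batching is worst-case optimal up to logarithms. A deterministic policy gives the matching upper bound, which is $O(nf)$ when $f\ge n^{2/3}\log n$.
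\end{abstract}

\section{Introduction}

An $n\times n$ input-queued switch keeps one queue for each input--output pair, and in each time slot serves a set of queues that forms a matching. Let the load be $\rho=1-1/f$. Each port acts as a single server, and this alone forces the expected total queue size to be $\Omega(nf)$. Shah, Tsitsiklis and Zhong \cite{STZ11} conjectured that, with independent Bernoulli arrivals, the matching constraint costs nothing more in order of magnitude.

Several upper bounds have been obtained in this direction. Neely, Modiano and Cheng \cite{NMC07} achieve $O(nf^2\log n)$ by collecting a batch of packets and then clearing it. Shah, Walton and Zhong \cite{SWZ14} achieve $O(nf+n^3)$, and Maguluri and Srikant \cite{MS16} show that MaxWeight has the conjectured scaling in the heavy-traffic limit. For uniform rates and $f\ge n$, Shah, Tsitsiklis and Zhong \cite{STZ16} obtain $O(n^{1.5}f\log f)$ by starting on a batch before it is complete. Their idea was developed by Xu and Zhong \cite{XZ20}, who obtain $O(nf^{4/3}\log(nf))$, by Weng and Srikant \cite{WS22}, and by Ameen and Wang \cite{AW26}, who obtain $O(nf^{1+\epsilon}\log(nf))$ for every fixed $\epsilon>0$, again for uniform rates.

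The analysis in \cite{STZ16} asks very little of the traffic. It rests on two concentration estimates, one for a single queue and one for a single port, which are combined by a union bound. Its only other use of independence is a Kingman bound for the rare backlog, and that bound can be applied one port at a time (as in Lemma~\ref{l:backlog} below). It is therefore enough that each port, on its own, sees independent Bernoulli processes. We call such traffic \emph{port-wise independent}. In contrast, \cite{XZ20} and \cite{AW26} look for regular factors in the graph of arrivals, and so use the joint law of whole submatrices. This raises the question of how far the bound of \cite{STZ16} can be improved under the hypothesis that it really uses.

We answer this question for all $n\ge 2$ and $f\ge 2$, up to logarithmic factors; see Table~\ref{tab}. In the regime of \cite{STZ16}, and down to $f=n^{2/3}\log n$, the bound improves all the way to $O(nf)$. For smaller $f$ the improvement stops. The worst case stays near $n^{5/3}$ as $f$ decreases from $n^{2/3}$ to $n^{1/3}$, and below that point it follows the batching bound of \cite{NMC07}.

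\begin{table}[h]
\centering
\caption{The best guarantee on the expected total queue size under uniform, port-wise independent Bernoulli traffic. Here $f=1/(1-\rho)\ge2$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Regime & Lower bound & Upper bound\\ \hline
$f\le (n/\log^2 n)^{1/3}$ & $\Omega(nf^2)$ & $O(nf^2\log n)$\\ \hline
$(n/\log^2 n)^{1/3}\le f\le n^{2/3}\log n$ & $\Omega(n^{5/3}/\log^{4/3}n)$ & $O(n^{5/3}\log n)$\\ \hline
$f\ge n^{2/3}\log n$ & $\Omega(nf)$ & $O(nf)$\\ \hline
\end{tabular}
\end{table}

Our main contribution is the example behind the first two lower bounds. In it, the $n^2$ arrival processes are also pairwise independent. All covariances, across queues and across time, are therefore those of the standard model, and an output-queued switch would have the same mean queue size, $\Theta(nf)$, as in that model. Nevertheless, when $f=n^{1/3}$, every input-queued policy is worse by a factor $n^{1/3-o(1)}$. In particular, the bounds of \cite{XZ20} and \cite{AW26} cannot be extended to this traffic by any policy. We know of no earlier lower bound of order larger than $nf$ that holds for all policies under uniform, port-wise independent traffic. The example does not contradict the conjecture of \cite{STZ11}, which assumes full independence.

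The idea of the example is as follows. Each port has a hidden position on a line, and packets arrive only between nearby ports. The fluctuations at the outputs have their usual size, but they are aligned, so that one end of the line has a surplus while the other has a deficit. To keep all ports busy, a policy must carry this imbalance along the whole line, and with short packets this takes a large stock. Two difficulties arise. First, the positions must move, so that each queue sees an exactly Bernoulli process, but they must move slowly, because motion turns stored packets into long ones. We reconcile these demands using critical percolation on a binary tree. Second, the fluctuations must be aligned without changing the law at any port. We do this by a rewiring followed by a symmetrization.

Generating pairwise independent edges from hidden vertex labels is a classical device. The closest use that we know is by Alon and Nussboim \cite{AN08}, who obtain pairwise independent random graphs that are disconnected and have no perfect matching. Their graphs are static, and neither of the two difficulties above arises.

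The policy behind the upper bound serves most queues in frames of length $F$. It keeps a fixed, well-connected fraction $\theta$ of the queues stocked, and uses them to make every frame exactly regular. Informally, and ignoring logarithms, this requires $\theta F\ge\sqrt F$ and costs $F+\theta n+f$ packets per port, which suggests $F=n^{2/3}$. Serving early from a stock, and treating rare failures as a separate backlog, are ideas from \cite{STZ16}. Setting traffic aside in order to complete regular factors appears in \cite{AW26}, where a random sample of the packets is used. We set aside whole queues, whose long-run arrivals are predictable whatever the dependence.

\subsection{Organization}

Sections~\ref{s:model} and \ref{s:main} give the model and the results, and Section~\ref{s:prelim} collects standard tools. The example is defined in Section~\ref{s:traffic} and analyzed in Section~\ref{s:tanalysis}. The policy is defined in Section~\ref{s:policy} and analyzed in Section~\ref{s:panalysis}. These two parts can be read separately. Section~\ref{s:disc} lists some questions that remain.

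\section{Input-queued switch model}\label{s:model}

Throughout, $n\ge 2$, $f\ge 2$, and $\rho=1-1/f$. There are $2n$ \emph{ports}, namely $n$ inputs and $n$ outputs, and queue $(i,j)$ is incident to input $i$ and output $j$. In slot $\tau\in\{1,2,\dots\}$, the switch applies a \emph{schedule} $\sigma(\tau)\in\{0,1\}^{n\times n}$ whose row and column sums are at most $1$. Then $a_{ij}(\tau)\in\{0,1\}$ packets arrive at queue $(i,j)$. Thus
\[
Q_{ij}(\tau+1)=\big(Q_{ij}(\tau)-\sigma_{ij}(\tau)\big)^++a_{ij}(\tau),\qquad Q_{ij}(1)=0.
\]
We write $|Q(\tau)|=\sum_{i,j}Q_{ij}(\tau)$ and $q(\tau)=\E|Q(\tau)|$.

By \emph{traffic} we mean the joint law of all the $a_{ij}(\tau)$. It is \emph{port-wise independent} if, for every port $v$, the variables
\[
a_{ij}(\tau),\qquad (i,j)\text{ incident to }v,\quad \tau\ge1,
\]
are mutually independent and Bernoulli with mean $\rho/n$. Uniform rates are thus part of the definition. The traffic is \emph{pairwise independent} if any two of the $n^2$ processes $a_{ij}(\cdot)$ are independent of each other.

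A \emph{policy} chooses $\sigma(\tau)$ from the history before slot $\tau$. A \emph{clairvoyant policy} is any sequence of random schedules, which may depend on all past and future arrivals.

\section{Main Results}\label{s:main}

In the following statements, $c$ and $C$ are positive absolute constants.

\begin{theorem}\label{t:lower}
For all $n\ge2$ and $f\ge2$, there is traffic that is both port-wise independent and pairwise independent, under which every clairvoyant policy satisfies
\[
\liminf_{t\to\infty}\frac1t\sum_{\tau=1}^t q(\tau)\ \ge\ c\,n\min\Big\{f^2,\ \frac{n^{2/3}}{\log^{4/3}n}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{t:upper}
For all $n\ge2$ and $f\ge2$, there is a deterministic policy, depending only on $n$ and $f$, such that for all port-wise independent traffic,
\[
q(\tau)\le C\,n\big(f+\min\{f^2,n^{2/3}\}\log n\big),\qquad\text{for all }\tau.
\]
\end{theorem}

Let $q^*(n,f)$ be the infimum, over policies, of the supremum of $q(\tau)$ over all $\tau$ and all port-wise independent traffic.

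\begin{corollary}\label{c:main}
For all $n\ge2$ and $f\ge2$,
\[
c\,n\Big(f+\min\Big\{f^2,\frac{n^{2/3}}{\log^{4/3}n}\Big\}\Big)\le q^*(n,f)\le C\,n\big(f+\min\{f^2,n^{2/3}\}\log n\big).
\]
In particular, $q^*(n,f)=\Theta(nf)$ for $f\ge n^{2/3}\log n$.
\end{corollary}

Besides the two theorems, the corollary uses only the usual $\Omega(nf)$ bound \cite{STZ11}. The number of packets at an input dominates a single-server queue with Binomial$(n,\rho/n)$ arrivals, whose stationary mean is $\rho+\rho^2(1-1/n)f/2\ge f/16$.

\section{Preliminaries}\label{s:prelim}

\paragraph{Concentration inequalities.}
We use two forms of the Chernoff bound.

\begin{theorem}\label{t:conc}
\begin{enumerate}
\item[(a)] Let $X$ be a sum of independent, mean-zero variables with values in $[-1,1]$ and total variance at most $V$. Then $\E e^{\theta X}\le e^{\theta^2V}$ for $|\theta|\le1$, and $\PR(|X|\ge t)\le 2e^{-t^2/(4V)}$ for $0\le t\le 2V$.
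\item[(b)] Let $X$ be a sum of indicators, the $r$th of which has conditional mean at most $p_r$ given the earlier ones. If the constants $p_r$ sum to at most $t/6$, then $\PR(X\ge t)\le 2^{-t}$.
\end{enumerate}
\end{theorem}

Part (a) follows from $e^x\le1+x+x^2$ for $|x|\le1$, and part (b) from $\E 6^X\le e^{5t/6}$.

\paragraph{Kingman bounds.}
Part (a) below is Kingman's bound \cite{K62}. Part (b) follows from the maximal inequality for nonnegative supermartingales, applied in reversed time, which gives $\PR(Y\ge y)\le e^{-\theta y}$.

\begin{theorem}\label{t:king}
Let $\eta(1),\dots,\eta(\ell)$ be independent, and let $Y=\max_{0\le s\le\ell}\sum_{u=s+1}^{\ell}(\eta(u)-a)$.
\begin{enumerate}
\item[(a)] If the $\eta(u)$ are identically distributed, with mean $b<a$ and variance $V$, then $\E Y\le V/(2(a-b))$.
\item[(b)] If $\theta>0$ and $\E e^{\theta\eta(u)}\le e^{\theta a}$ for all $u$, then $\E Y\le1/\theta$.
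\end{enumerate}
\end{theorem}

\paragraph{Matchings and rounding.}
By the \emph{line sums} of a matrix we mean its row and column sums. The next three facts come from K\H{o}nig's edge-coloring theorem, the integrality of bipartite flow polytopes, and Hall's theorem, respectively; see \cite{Sch03}.

\begin{theorem}\label{t:match}
\begin{enumerate}
\item[(a)] A set of packets with at most $r$ packets at each port can be served by $r$ schedules.
\item[(b)] A real matrix with integer line sums is a convex combination of integer matrices that have the same line sums and are obtained by rounding each entry up or down.
\item[(c)] A bipartite graph with $r$ vertices on each side and minimum degree at least $r/2$ has a perfect matching.
\end{enumerate}
\end{theorem}

\paragraph{Equal sums.}
The last tool is a well-known application of the pigeonhole principle.

\begin{lemma}\label{l:sums}
Any two lists, each of $R$ integers from $\{1,\dots,R\}$, have nonempty sublists with equal sums.
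\end{lemma}

\begin{proof}
Suppose that the first list has the smaller total. For each of its $R+1$ partial sums, including $0$, take the smallest partial sum of the second list that is at least as large. The $R+1$ differences lie in $\{0,\dots,R-1\}$, so two of them agree. Subtracting gives the sublists.
\end{proof}

\section{Traffic Description}\label{s:traffic}

Fix a small absolute constant $\delta>0$, and then a large power of two $L_0$. Let $L=2^h\ge L_0$ be the largest power of two such that
\begin{equation}\label{e:L}
L\le\delta f,\qquad h^2L^3\le\delta n.
\end{equation}
If there is no such $L$, then $f$ or $n$ is bounded by a constant. In that case Theorem~\ref{t:lower} holds for fully independent traffic, since $q(\tau)\ge\rho n$ for $\tau\ge2$. Otherwise, the maximality of $L$ gives
\begin{equation}\label{e:Lbig}
L^2=\Omega\big(\min\{f^2,\ n^{2/3}/\log^{4/3}n\}\big).
\end{equation}
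By our choice of $L_0$, we may assume that $L$, $n$ and $f$ exceed any given constant.

A \emph{period} consists of $T=L^2$ consecutive slots. A \emph{cycle} consists of two periods, a \emph{stage} of $h$ cycles, and an \emph{epoch} of $L$ stages. An epoch thus has $K=2hL$ periods and $H=2hL^3$ slots. Different epochs will be independent and identically distributed, so we describe only one.

\paragraph{Profiles.}
The \emph{profile} of a queue is the vector in $\{0,\dots,T\}^K$ that lists its number of arrivals in each period. Under Bernoulli arrivals, the coordinates are independent and Binomial$(T,\rho/n)$. We call this law $\pi$. A \emph{single} is a profile with exactly one packet in the whole epoch.

Let $\Gamma$ be the group $\mathbb{Z}_2^{K/2}$, with one coordinate for each cycle. An element $\gamma\in\Gamma$ acts on profiles as follows. A single that lies in a cycle where $\gamma$ equals $1$ is moved to the other period of that cycle, and all other profiles are unchanged. This action preserves $\pi$.

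\paragraph{Positions.}
Identify the stages, in order, with the leaves of a complete binary tree of depth $h$. A \emph{labeling} $x$ assigns a bit to each node other than the root. Its \emph{position} in stage $s$ is the number $x(s)\in\{0,\dots,L-1\}$ whose binary digits, most significant first, are the bits on the path from the root to $s$. Let $d(s,s')$ be the height of the lowest common ancestor of $s$ and $s'$, with $d(s,s)=0$. Then
\begin{equation}\label{e:move}
|x(s)-x(s')|<2^{d(s,s')}.
\end{equation}
Also, for a uniformly random labeling and any $u,u'$,
\begin{equation}\label{e:two}
\PR\big(x(s)=u,\ x(s')=u'\big)\le\frac{2^{-d(s,s')}}{L},\qquad\sum_{s'}2^{-d(s,s')}=1+\frac h2\le h.
\end{equation}

The next lemma fits an exactly Bernoulli process inside the stages in which a random labeling has position $0$. Put $\beta=2H/n$, so that $\beta h\le4\delta\le1/2$.

\begin{lemma}\label{l:couple}
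There is a coupling of a uniform labeling $z$ and a profile $\omega$ with law $\pi$ such that, for every stage $s$:
\begin{enumerate}
\item[(a)] $\PR(\omega\text{ has a packet in stage }s\mid z)\le\beta\,\one\{z(s)=0\}$;
\item[(b)] given $z$, all singles in stage $s$ are equally likely values of $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard sequential criterion for dominating a product measure (cf.\ \cite{LSS97}). Call $s$ \emph{open} if $z(s)=0$. Mark each stage independently with probability $\beta$, and let $\zeta_s$ indicate that $s$ is open and marked. We claim that
\begin{equation}\label{e:dom}
p_s:=\PR(\zeta_s=1\mid\zeta_{s'},\ s'<s)\ge\frac{\beta}{2L}.
\end{equation}
Fix the earlier values, and let $\mathcal A$ and $\mathcal B$ be the sets of earlier stages at which $\zeta$ is $1$ and $0$, respectively. The conditional law of $z$ has density proportional to
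\[
\one\{\text{all stages in }\mathcal A\text{ are open}\}\,(1-\beta)^{\#\{\text{open stages in }\mathcal B\}}.
\]
Let $w$ be a non-root node on the path to $s$, and condition further on all bits strictly above $w$ being $0$. If a stage of $\mathcal A$ lies below $w$, then the bit at $w$ is $0$. Otherwise, the density is a function of the bits outside the subtree of $w$, multiplied by $(1-\beta)^{N}$, where $N$ counts the open stages of $\mathcal B$ in that subtree. If the bit at $w$ is $1$, then $N=0$. If it is $0$, then $N$ has mean at most $1$ under the uniform law, because $w$ has $2^r$ leaves below it, for some $r$, each open with probability $2^{-r}$. In the latter case $(1-\beta)^N$ has some mean $\alpha\in[1-\beta,1]$. The bit at $w$ is therefore $0$ with conditional probability $\alpha/(1+\alpha)\ge(1-\beta)/2$. Multiplying along the path, $s$ is open with conditional probability at least $(1-\beta)^h/L\ge1/(2L)$. This proves \eqref{e:dom}.

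Under $\pi$, the stages contain packets independently, each with the same probability $p_*\le H/(nL)=\beta/(2L)$. Let $\xi_s=\zeta_s\one\{U_s\le p_*/p_s\}$, where the $U_s$ are fresh independent uniform variables on $[0,1]$. Given all earlier $\zeta_{s'}$ and $U_{s'}$, the variable $\xi_s$ has mean $p_*$. Hence the $\xi_s$ are independent Bernoulli variables with mean $p_*$. Finally, draw $\omega$ from $\pi$, conditioned on the set of stages that contain packets being $\{s:\xi_s=1\}$. Then $\omega$ has law $\pi$. Part (a) holds because $\xi_s\le\zeta_s$, and part (b) holds by symmetry.
\end{proof}

The traffic in an epoch is generated in three steps.

\begin{enumerate}
\item \emph{Base array.} Give the inputs and outputs independent uniform labelings $x_i$ and $y_j$. Given these, draw the profiles $\omega_{ij}$ independently, where $\omega_{ij}$ has the conditional law of $\omega$ given $z=x_i\oplus y_j$, and $\oplus$ is bitwise addition modulo $2$.

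The \emph{length}, in stage $s$, of a packet in queue $(i,j)$ is the signed number $x_i(s)-y_j(s)$. By Lemma~\ref{l:couple}(a), every packet of the base array has length $0$ when it arrives. For any array of profiles, the \emph{flux} $\Phi_k$ of period $k$ is the sum of the lengths, on arrival, of the packets that arrive in that period.

\item \emph{Rewiring.} Call an array of profiles \emph{admissible} if it has the following properties.
\begin{enumerate}
\item[(A1)] Its entries with two or more packets are exactly those of the base array, in the same places. In each period it has the same number of singles as the base array.
\item[(A2)] Each of its rows and columns is obtained from the same row or column of the base array by permuting the entries and applying one element of $\Gamma$ to all of them. This element may depend on the row or column.
\item[(A3)] Every packet has length in $[-5,5]$ when it arrives.
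\end{enumerate}
The base array is admissible. Replace it with an admissible array that maximizes $\sum_k|\Phi_k|$, breaking ties by a fixed rule.

\item \emph{Symmetrization.} Apply one uniformly random $\gamma\in\Gamma$ to all entries. Rename the inputs and the outputs by two uniformly random permutations, with each port keeping its labeling. Finally, for each queue and period, place the prescribed number of packets in a uniformly random set of slots. All of these choices are independent.
\end{enumerate}

Only singles contribute to the flux, so Step 3 merely permutes the numbers $\Phi_k$. It also preserves (A3), because the two periods of a cycle lie in the same stage.

\section{Traffic Analysis}\label{s:tanalysis}

The proof of Theorem~\ref{t:lower} has four parts.
\begin{enumerate}
\item[(a)] After symmetrization, the rewiring is invisible to any one port and to any two queues (Lemma~\ref{l:indep}).
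\item[(b)] The base array is usually well spread, and many outputs have fluctuations of order $\sqrt T$ (Lemma~\ref{l:reg}).
\item[(c)] Aligning these fluctuations gives a flux of order $nT$ per period (Lemma~\ref{l:flux}).
\item[(d)] A flux of this size forces every policy to hold $\Omega(nT)$ packets (Section~\ref{s:qlower}).
\end{enumerate}

\subsection{Independence properties}

Given $x_i$, the labelings $x_i\oplus y_j$, for $j=1,\dots,n$, are independent and uniform. Hence row $i$ of the base array has law $\pi^{\otimes n}$ and is independent of $x_i$. The same holds for column $j$ and $y_j$. Moreover, if $i\ne i'$ and $j\ne j'$, then $(x_i,y_j,\omega_{ij})$ and $(x_{i'},y_{j'},\omega_{i'j'})$ are independent. In particular, any two entries of the base array are independent.

\begin{lemma}\label{l:indep}
The traffic is port-wise independent and pairwise independent.
\end{lemma}

\begin{proof}
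Uniform placement turns independent profiles with law $\pi$ into independent Bernoulli sequences, and the epochs are independent. It therefore suffices to consider the final array of profiles in one epoch.

The group $S_n\times\Gamma$ acts on rows and preserves $\pi^{\otimes n}$. Condition on Steps 1 and 2 and on the permutation of the inputs. By (A2), each final row is then uniformly distributed on the orbit of the corresponding base row. That base row has the invariant law $\pi^{\otimes n}$, so the final row has this law as well. The same argument applies to columns. This proves port-wise independence.

Now fix two profiles $\omega,\omega'$, and count the ordered pairs of distinct queues whose final profiles are $\omega$ and $\omega'$. By (A1), the multiset of final entries is $\{\gamma\omega_{ij}\}$. Since the base entries are pairwise independent, the expected count is $n^2(n^2-1)\pi(\omega)\pi(\omega')$. Each pair of queues with a common port contributes $\pi(\omega)\pi(\omega')$, by the previous paragraph. All remaining pairs contribute equally, because of the random permutations. So each of them also contributes $\pi(\omega)\pi(\omega')$.
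\end{proof}

\subsection{Regularity of the base array}

Define
\[
B=nL=\frac{nT}{L},\qquad R=\max\{6T,\lceil3\log_2n\rceil\},\qquad p=\lfloor B/R\rfloor .
\]
If $\delta$ is small and $L_0$ is large, then
\begin{equation}\label{e:par}
R\le\frac{n}{1000},\quad R^2\le\frac B4,\quad p\ge\sqrt n,\quad h^2T\le10^{-6}p,\quad\frac{h^2Rn}{L}\le10^{-6}p^2.
\end{equation}
Indeed, if $R=6T$, then $p\ge n/(7L)$ and these inequalities follow from \eqref{e:L}. Otherwise $h$, $L$, $T$ and $R$ are all $O(\log n)$, and $p=\Omega(n/\log n)$, so they hold because $n$ is large.

For a port $v$, let $\cN_v(s)$ be the set of ports on the opposite side whose position in stage $s$ is within $5$ of that of $v$. We call the outcome of Step 1 \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] For every period and every position $u$, at least $B/2$ singles of that period have their ports at position $u$.
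\item[(R2)] Every port has at most $R$ singles in every period.
\item[(R3)] For all $v$ and $s$, at most $p/8$ of the queues joining $v$ to $\cN_v(s)$ have a nonzero profile.
\item[(R4)] For all $v$, $s$ and $s'$, we have $|\cN_v(s)\cap\cN_v(s')|\le726\cdot2^{-d(s,s')}n/L$.
\end{enumerate}

For a given cycle, let $e_j$ be the number of singles of output $j$ in the first period, minus the number in the second. We call the cycle \emph{unbalanced} if at least $n/200$ outputs have position below $L/4$ and $e_j\le-L/2$, and at least $n/200$ outputs have position at least $3L/4$ and $e_j\ge L/2$.

\begin{lemma}\label{l:reg}
Fix a cycle. With probability at least $1/2$, the outcome of Step 1 is regular and this cycle is unbalanced.
\end{lemma}

\begin{proof}
The number of singles of a port in a period is binomial, with mean
\[
\mu=T\rho(1-\rho/n)^{H-1}\in[0.9T,T].
\]

For (R1), fix a period in stage $s$ and a position $u$. Let $I_{ij}$ indicate that $\omega_{ij}$ is the single in that period and that $x_i(s)=u$. The condition $x_i(s)=u$ may be replaced here by $y_j(s)=u$. By the independence properties of the base array, $\E I_{ij}=\mu/(nL)$; the product of two distinct indicators with a common port has mean $\mu^2/(n^2L)$; and two indicators with no common port are independent. So $\sum_{i,j}I_{ij}$ has mean at least $0.9B$, and variance at most
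\[
\frac{n\mu}{L}+\frac{2n\mu^2}{L}\le\frac{3B^2L}{n}.
\]
By Chebyshev's inequality, the sum is below $B/2$ with probability at most $19L/n$. There are $KL$ choices of a period and a position, so (R1) fails with probability at most $38hL^3/n\le38\delta$.

For the other three properties we use Theorem~\ref{t:conc}(b). Property (R2) fails with probability at most $2nK2^{-R}\le1/n$. Next, condition on the labeling of $v$. The ports on the opposite side then contribute independently to the counts in (R3) and (R4). By Lemma~\ref{l:couple}(a) and \eqref{e:two}, the count in (R3) has mean at most
\[
n\sum_{s'}\beta\cdot\frac{11\cdot2^{-d(s,s')}}{L}\le\frac{11\beta hn}{L}=44h^2T\le\frac p{48}.
\]
So (R3) fails with probability at most $2nL2^{-p/8}$. The count in (R4) has mean at most $121\cdot2^{-d(s,s')}n/L$, so (R4) fails with probability at most $2nL^22^{-n/L^2}$. Both bounds tend to $0$ as $n\to\infty$, since $p\ge\sqrt n$ and $L\le n^{1/3}$.

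Finally, let $b_j$ be the number of singles of output $j$ in the given cycle. It is binomial with mean $2\mu$, so $\PR(b_j<T)\le4/T$ by Chebyshev's inequality. By Markov's inequality, at most $n/10$ outputs have $b_j<T$, except with probability $40/T$. Except with probability $O(1/n)$, each of the two outer quarters of the positions contains at least $n/5$ outputs. When both events occur, each outer quarter contains at least $n/10$ outputs with $b_j\ge T$.

Condition on the labelings and on the set of queues whose profile is a single in this cycle. By Lemma~\ref{l:couple}(b), the $e_j$ are independent, and $e_j$ is a sum of $b_j$ independent fair signs. Since $\E e_j^4\le3b_j^2$, the Paley--Zygmund inequality shows that each of the events $e_j\ge\sqrt{b_j}/2$ and $e_j\le-\sqrt{b_j}/2$ has probability at least $3/32$. As $\sqrt T=L$ and $3/320>1/200$, the cycle is unbalanced except with a further probability $O(1/n)$.

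All the failure probabilities sum to less than $1/2$ when $\delta$ is small and $L_0$ is large.
\end{proof}

\subsection{Existence of a large flux}

\begin{lemma}\label{l:flux}
We have $\sum_{k=1}^K\E|\Phi_k|\ge nH/4000$.
\end{lemma}

\begin{proof}
Fix a regular outcome of Step 1. We construct an admissible array with $|\Phi_k|\ge nT/2000$ in both periods of every unbalanced cycle. The result then follows from Lemma~\ref{l:reg} and the maximization in Step 2.

\emph{Choosing the counts.} Consider an unbalanced cycle and the two sets of outputs in its definition. Their values $|e_j|$ lie in $[L/2,R]$, by (R2). Apply Lemma~\ref{l:sums} repeatedly to $R$ unused outputs from each set, accumulating subsets $J^-$ and $J^+$ with
\[
\sum_{j\in J^+}e_j=-\sum_{j\in J^-}e_j=:\Sigma,
\]
and stop as soon as $\Sigma\ge B/1000$. Until then, fewer than $n/500$ outputs of each set have been used, so at least $R$ remain. Each step adds at most $R^2\le B/4$ to $\Sigma$. We therefore end with
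\begin{equation}\label{e:Sigma}
B/1000\le\Sigma\le B/2.
\end{equation}
For each $j\in J^-\cup J^+$, exchange the numbers of singles of $j$ in the two periods of the cycle. This does not change the total in either period. Do the same in every unbalanced cycle, and keep all other counts as they are.

\emph{Grouping nearby ports.} Erase all singles. In each period, give every port as many \emph{stubs} as its new count. List the input stubs in order of position, with the stubs of each port consecutive, and do the same for the outputs. The two lists have the same size, which is at least $B$ by (R1). Cut both at the same places into blocks with sizes in $[B,2B)$.

Let $I(u)$ and $O(u)$ be the numbers of input and output stubs at positions at most $u$. They were equal before the exchanges, so $|I(u)-O(u)|\le B/2$ by \eqref{e:Sigma}. With (R1), this gives
\[
O(u+5)\ge I(u)+2B,\qquad I(u+5)\ge O(u)+2B,\qquad 0\le u<L-5.
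\]
Hence an input stub and an output stub in corresponding blocks have positions within $5$ of each other.

Deal each block cyclically into $R$ piles. Each pile has at least $p$ stubs, and corresponding input and output piles have equal sizes. By (R2), no port appears twice in a pile.

\emph{Matching the piles.} We now join each pair of corresponding piles by a perfect matching, one pair after another, through the whole epoch. Call a queue \emph{free} if its base profile is zero and no earlier matching has used it. We use only free queues and make the choices at random. We declare failure, and stop, if for some $v$ and $s$ the matchings have used at least $p/8$ queues joining $v$ to $\cN_v(s)$.

Suppose that failure has not occurred, and that the current piles have size $p'\ge p$ and belong to stage $s'$. For a port $v$ in one pile, the other pile is contained in $\cN_v(s')$. By (R3) and the absence of failure, the free queues between the piles form a graph of minimum degree at least $p'-p/4\ge3p'/4$. Repeated use of Theorem~\ref{t:match}(c) gives $\lceil p'/4\rceil$ edge-disjoint perfect matchings in this graph. Choose one of them uniformly. Each queue is then used with conditional probability at most $4/p$.

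Fix $v$ and $s$. At such a step, the partner of $v$ lies in $\cN_v(s)$ with conditional probability at most $(4/p)|\cN_v(s)\cap\cN_v(s')|$. The port $v$ appears in at most $2hR$ piles per stage. By (R4), \eqref{e:two} and \eqref{e:par}, these bounds sum to at most
\[
2hR\cdot\frac4p\cdot\frac{726\,hn}{L}\le\frac p{48}.
\]
By Theorem~\ref{t:conc}(b), failure has probability at most $2nL2^{-p/8}<1$. So there is a way to match all the piles. Put a single, in the appropriate period, in every queue that it uses.

\emph{The resulting array.} Properties (A1) and (A3) hold by construction. Every row and column keeps its entries with two or more packets. Every row keeps its number of singles in each period. So does every column $j$, apart from an exchange in each cycle in which $j$ was selected. This gives (A2).

The flux of a period is the sum of the positions of its input stubs, minus the corresponding sum for its output stubs. It was $0$ before the exchanges. So, in an unbalanced cycle of stage $s$, the flux of the first period is
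\[
\sum_{j\in J^-\cup J^+}y_j(s)e_j\ \ge\ \frac{3L}4\Sigma-\frac L4\Sigma\ \ge\ \frac{nT}{2000},
\]
and the flux of the second period is its negative.
\end{proof}

\subsection{Queue size analysis}\label{s:qlower}

Fix a clairvoyant policy and an epoch. Let $t_0$ be the first slot of the epoch, and let $t_k=t_0+kT$. Thus period $k$ consists of slots $t_{k-1},\dots,t_k-1$. Let $\bar q$ be the average of $q(\tau)$ over the $2H$ slots starting at $t_0$. We will show that $\bar q=\Omega(nT)$.

\paragraph{One period.}
All positions and lengths in this paragraph are those of period $k$. Let $W_k$ be $nT$ minus the number of departures in the period. This is the total number of idle slots at the inputs, and also at the outputs. Let $\Psi_k$ be the sum of the lengths of the departing packets. If input $i$ idles for $w_i$ slots and output $j$ for $w_j'$ slots, then $\Psi_k=\sum_ix_i(T-w_i)-\sum_jy_j(T-w'_j)$. Hence
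\begin{equation}\label{e:psi}
|\Psi_k|\le T\Big|\sum_ix_i-\sum_jy_j\Big|+LW_k.
\end{equation}
The positions drawn in Step 1 are independent and uniform, so the first term has mean at most $TL\sqrt n$.

Call a packet \emph{old} if it is counted in $Q(t_{k-1})$, and \emph{new} if it arrives during period $k$. Let $G_k$ be the sum of the absolute lengths of the old packets that depart during the period. The difference $\Phi_k-\Psi_k$ is the total length of the new packets that remain, minus that of the old packets that depart. By (A3),
\begin{equation}\label{e:phi}
|\Phi_k|\le|\Psi_k|+5|Q(t_k)|+G_k.
\end{equation}
Let $V_k$ and $V'_k$ be the sums of the absolute lengths of the packets in $Q(t_{k-1})$ and $Q(t_k)$, respectively. Again by (A3),
\begin{equation}\label{e:G}
G_k\le V_k-V'_k+5|Q(t_k)|.
\end{equation}

\paragraph{Summing over the epoch.}
For $1\le d\le h$, let $\cT_d$ be the set of times $t_k$ that separate two consecutive stages $s,s'$ of the epoch with $d(s,s')=d$. It has $L/2^d$ elements, spaced $2^dH/L$ slots apart. By \eqref{e:move}, we have $V_{k+1}-V'_k\le2^{d+1}|Q(t_k)|$ if $t_k\in\cT_d$. Inside a stage, $V_{k+1}=V'_k$. Since $V_1\le L|Q(t_0)|$, summing \eqref{e:G} gives
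\[
\sum_{k=1}^K\E G_k\le Lq(t_0)+5\sum_{k=1}^Kq(t_k)+\sum_{d=1}^h2^{d+1}\sum_{t\in\cT_d}q(t).
\]
Conservation of packets gives
\[
\sum_{k=1}^K\E W_k=\frac{nH}{f}+q(t_K)-q(t_0).
\]
When these are combined with \eqref{e:psi} and \eqref{e:phi}, the terms $Lq(t_0)$ cancel, and we obtain
\begin{equation}\label{e:sum}
\sum_{k=1}^K\E|\Phi_k|\le HL\sqrt n+\frac{LnH}f+Lq(t_K)+10\sum_{k=1}^Kq(t_k)+\sum_{d=1}^h2^{d+1}\sum_{t\in\cT_d}q(t).
\end{equation}

\paragraph{Passing to the time average.}
In each slot, $\rho n$ packets arrive on average and at most $n$ depart. Hence $q(t)\le q(t+u)+un/f$ for $u\ge0$. Let $\cT\subseteq[t_0,t_0+H]$ consist of $r$ times that are at least $H/r$ apart, where $r$ divides $H$. Averaging over $0\le u<H/r$ gives
\[
\sum_{t\in\cT}q(t)\le2r\bar q+\frac{nH}f.
\]
We apply this to $\{t_K\}$, to $\{t_1,\dots,t_K\}$, and to each $\cT_d$. Then \eqref{e:sum}, Lemma~\ref{l:flux} and \eqref{e:L} yield
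\[
\frac{nH}{4000}\le HL\sqrt n+(6L+10)\frac{nH}f+(2L+20K+4hL)\bar q\le(\sqrt\delta+7\delta)nH+23K\bar q.
\]
For small $\delta$, it follows that
\[
\bar q\ge\frac{nH}{8000\cdot23K}=\frac{nL^2}{184000}.
\]
This holds for any two consecutive epochs. Together with \eqref{e:Lbig} and Lemma~\ref{l:indep}, it proves Theorem~\ref{t:lower}.\qed

\section{Policy Description}\label{s:policy}

We turn to Theorem~\ref{t:upper}. If $n$ is bounded by a constant, we cycle through the $n$ cyclic shifts. By Theorem~\ref{t:king}(a), each queue then has mean size at most $2+f/2$, which suffices. So we assume that $n$ is large. Let
\[
m=\lceil n^{1/3}\rceil,\qquad\lambda=\lceil c_0\log(nf)\rceil,\qquad g=\lceil2f\rceil,
\]
where $c_0$ is a large absolute constant. For large $n$ we have $m^2\le n\le m^3\le2n$ and $\lambda\le nf$. We assume that $f\ge8m$; the easier case $f<8m$ is treated at the end of Section~\ref{s:panalysis}.

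Time is divided into \emph{frames} of $F=\lambda m^2$ slots, numbered $\ell=1,2,\dots$. Put $\nu=F/n$, so that
\begin{equation}\label{e:nu}
\lambda\le m\nu\le2\lambda.
\end{equation}
Every $g$th slot is \emph{spare}, and the others are \emph{ordinary}. Let $F_\ell$ be the number of ordinary slots in frame $\ell+1$. Then
\begin{equation}\label{e:F}
\sum_{u=s+1}^\ell(F_u-\rho F)\ge\frac{(\ell-s)F}{2f}-1,\qquad|F_\ell-\rho F|\le\max\Big\{1,\frac Ff\Big\}\le\frac{\lambda m}8.
\end{equation}

\paragraph{Reserved queues.}
Let $S\subseteq\{0,\dots,n-1\}$ consist of the numbers below $m^2$ together with the multiples of $m$. Its size $\Delta$ satisfies $m^2\le\Delta\le2m^2$. Queue $(i,j)$ is \emph{reserved} if $j-i\bmod n$ belongs to $S$. The next lemma shows that any imbalance among the ports can be spread evenly over the reserved queues.

\begin{lemma}\label{l:route}
There are numbers $\kappa_{ij}^v$, indexed by a reserved queue and a port, with $\sum_v\kappa_{ij}^v=1$ and $\sum_v|\kappa^v_{ij}|\le67$, that have the following property. Suppose that $(b_v)$ has the same sum over the inputs as over the outputs. Then the matrix with entries $\Delta^{-1}\sum_v\kappa_{ij}^vb_v$ at the reserved queues, and $0$ elsewhere, has line sums $(b_v)$.
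\end{lemma}

\begin{proof}
Let $P$ be the doubly stochastic matrix that equals $1/\Delta$ at the reserved queues. Any $m^2$ cyclically consecutive residues modulo $n$ include at least $m$ multiples of $m$. So any two inputs are joined by reserved queues to at least $m$ common outputs. Every entry of $PP^{\top}$ is therefore at least $m/\Delta^2\ge1/(8n)$. It follows that $PP^\top$, which preserves zero-sum vectors, contracts them by a factor $7/8$ in the maximum norm. Hence $I-PP^\top$ has an inverse of norm at most $8$ on those vectors.

For arbitrary $b$, let $\bar b$ be its mean over the inputs. Let $b'$ and $b''$ be its input and output parts, each centered at its own mean. Define
\[
\phi=(I-PP^\top)^{-1}(b'-Pb''),\qquad\psi=b''-P^\top\phi,
\]
and let the $\kappa^v_{ij}$ be the coefficients of the linear form $b\mapsto\bar b+\phi_i+\psi_j$. If $\|b\|_\infty\le1$, then $\|\phi\|_\infty\le32$ and $\|\psi\|_\infty\le34$, which gives the bound $67$. Taking all $b_v=1$ gives $\sum_v\kappa^v_{ij}=1$. The matrix in the statement has row sums $\bar b+(\phi+P\psi)_i=\bar b+b'_i$ and column sums $\bar b+(P^\top\phi+\psi)_j=\bar b+b''_j$. These are the $b_v$ when the two means agree.
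\end{proof}

\paragraph{Target service.}
Let $A_{ij}(\ell)$ be the number of arrivals at queue $(i,j)$ in frame $\ell$. For $\ell\le0$, set $A_{ij}(\ell)$ equal to the constant $\rho\nu$. Define
\[
N_{ij}(\ell)=\begin{cases}\dfrac1m\displaystyle\sum_{w=0}^{m-1}A_{ij}(\ell-w),&\text{if $(i,j)$ is reserved},\\[2ex] A_{ij}(\ell),&\text{otherwise},\end{cases}
\]
and let $N_v(\ell)$ be the line sum of this matrix at port $v$. The \emph{target} $M(\ell)$ equals $A_{ij}(\ell)$ at the unreserved queues. At the reserved queues, it is
\begin{equation}\label{e:M}
M_{ij}(\ell)=N_{ij}(\ell)+\frac1\Delta\Big(F_\ell-\rho F-\sum_v\kappa^v_{ij}\big(N_v(\ell)-\rho F\big)\Big).
\end{equation}
By Lemma~\ref{l:route}, applied to $b_v=F_\ell-N_v(\ell)$, all line sums of $M(\ell)$ equal $F_\ell$.

Port $v$ is \emph{typical} in frame $\ell$ if $|N_v(\ell)-\rho F|\le\lambda m/600$, and if $|N_{ij}(\ell)-\rho\nu|\le\nu/8$ for every reserved queue at $v$. A frame is \emph{good} if all ports are typical in it, and \emph{bad} otherwise. Note that $\Delta\nu\ge\lambda m$ and $\rho\ge7/8$. In a good frame, \eqref{e:F} and \eqref{e:M} therefore give $|M_{ij}(\ell)-\rho\nu|\le3\nu/8$, and so
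\begin{equation}\label{e:range}
\nu/2\le M_{ij}(\ell)\le3\nu/2\qquad\text{at every reserved queue.}
\end{equation}

\paragraph{Rounding.}
The targets must be made integral without letting the errors accumulate. For this we use a hyperbolic cosine potential, as in Spencer \cite{Sp77}. Call a matrix $D$ \emph{small} if it vanishes at the unreserved queues, has zero line sums, and satisfies
\[
\Xi(D):=\frac1{n\Delta}\sum_{(i,j)\text{ reserved}}\cosh(D_{ij}/8)\le e^{m\nu/32}.
\]
By \eqref{e:nu}, and because $c_0$ is large, a small matrix satisfies
\begin{equation}\label{e:D}
|D_{ij}|\le m\nu/4+8\log(2n^2)\le m\nu/2\le\lambda.
\end{equation}

\begin{lemma}\label{l:round}
Suppose that frame $\ell$ is good and $D$ is small. Then there is a nonnegative integer matrix $\hat M$, with all line sums equal to $F_\ell$, such that $D+M(\ell)-\hat M$ is small.
\end{lemma}

\begin{proof}
Let $M'=M(\ell)+D/m$. Its line sums equal $F_\ell$, and its unreserved entries are nonnegative integers. Its reserved entries lie in $[0,2\nu]$, by \eqref{e:range} and \eqref{e:D}. Theorem~\ref{t:match}(b) provides a random rounding $\hat M$ of $M'$, with mean $M'$ and the same line sums. The entries of $\xi=M'-\hat M$ have mean $0$, lie in $[-1,1]$, and have variance at most $2\nu$. They vanish at the unreserved queues. The new error is
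\[
D'=D+M(\ell)-\hat M=(1-1/m)D+\xi.
\]
By Theorem~\ref{t:conc}(a), $\E e^{\pm D'_{ij}/8}\le e^{\nu/32}\big(e^{\pm D_{ij}/8}\big)^{1-1/m}$. Average this over the reserved queues and the two signs. The concavity of $x^{1-1/m}$ gives
\[
\E\,\Xi(D')\le e^{\nu/32}\,\Xi(D)^{1-1/m}\le e^{m\nu/32}.
\]
So $D'$ is small for some outcome of the rounding.
\end{proof}

\paragraph{The policy.}
An arriving packet is \emph{held} until the policy \emph{releases} it. Let $D(0)=0$. At the end of frame $\ell$, the policy computes a matrix $\hat M(\ell)$. It then releases $\hat M_{ij}(\ell)$ held packets from queue $(i,j)$, or all of them if there are fewer.
\begin{enumerate}
\item If the frame is good, $\hat M(\ell)$ is chosen by a fixed rule among the matrices that Lemma~\ref{l:round} provides for $D=D(\ell-1)$. We set $D(\ell)=D(\ell-1)+M(\ell)-\hat M(\ell)$. The released packets are served in the ordinary slots of frame $\ell+1$, using Theorem~\ref{t:match}(a).
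\item If the frame is bad, we set $\hat M_{ij}(\ell)=\lceil M_{ij}(\ell)^+\rceil$ and $D(\ell)=D(\ell-1)$. The released packets join the \emph{backlog}.
\item In every spare slot, one backlogged packet is served, if there is one.
\end{enumerate}
In both kinds of frame, $D(\ell)$ is small, all packets of the unreserved queues are released, and
\begin{equation}\label{e:err}
M(\ell)-\hat M(\ell)\le D(\ell)-D(\ell-1)\qquad\text{entrywise.}
\end{equation}

\section{Policy Analysis}\label{s:panalysis}

Given the past of the whole switch, future arrivals need not be Bernoulli, so the usual drift arguments are unavailable. Instead, we bound the queue sizes on each sample path by sums of terms that each depend on the arrivals at a single port.

\subsection{Backlog analysis}

\begin{lemma}\label{l:backlog}
At any time, the expected number of backlogged packets is at most $2$.
\end{lemma}

\begin{proof}
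Let $I_v(u)$ indicate that port $v$ is not typical in frame $u$. Apply Theorem~\ref{t:conc}(a) to $N_v(u)-\rho F$ with $V=F$, and to $m(N_{ij}(u)-\rho\nu)$ with $V=m\nu$. For large $c_0$, this gives
\[
\E I_v(u)\le2e^{-\lambda/1440000}+2ne^{-\lambda/256}\le\varepsilon:=(nf)^{-20}.
\]
Since $0\le N_{ij}(u)\le F$ and $|F_u-N_v(u)|\le nF$, a bad frame adds at most $U=70n^2F$ packets to the backlog.

During frame $\ell+1$, the backlog is largest at the start. Let $s+1\le\ell$ be the last frame at whose end the backlog was empty, before any addition. Then the backlog is nonempty throughout frames $s+2,\dots,\ell$, and these contain at least $\lfloor(\ell-s-1)/g\rfloor\ge(\ell-s)/g-1$ spare slots. Put $a=1/(2nmUg)$. The backlog is therefore at most
\[
1+\max_{0\le s\le\ell}\sum_{u=s+1}^\ell\Big(U\sum_vI_v(u)-\frac1g\Big)
\le1+U\sum_v\sum_{w=0}^{m-1}\max_{0\le s\le\ell}\sum_{u=s+1}^\ell\big(I_v(u)\one\{u\equiv w\bmod m\}-a\big).
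\]
The variable $I_v(u)$ depends only on the arrivals at $v$ in frames $u-m+1,\dots,u$. For fixed $v$ and $w$, the indicators in the last sum are thus independent, and they are stochastically dominated by independent Bernoulli variables with mean $\varepsilon$. Since $F\le(nf)^3$ and $n$ is large, we have $(2nmU)^2g\varepsilon\le1$, and in particular $\varepsilon\le a/2$. By Theorem~\ref{t:king}(a), each maximum has mean at most $\varepsilon/a$. So the expected backlog is at most $1+(2nmU)^2g\varepsilon\le2$.
\end{proof}

\subsection{Packets held in the reserved queues}

Let $Z_{ij}(\ell)$ be the number of packets still held in queue $(i,j)$ after the release at the end of frame $\ell$.

\begin{lemma}\label{l:held}
For every reserved queue and every $\ell$, we have $\E Z_{ij}(\ell)\le4\lambda+10^4f/\Delta$.
\end{lemma}

\begin{proof}
We drop the subscripts $ij$. Since $Z(\ell)=(Z(\ell-1)+A(\ell)-\hat M(\ell))^+$ and $Z(0)=0$,
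\[
Z(\ell)=\max_{0\le s\le\ell}\sum_{u=s+1}^\ell\Big[\big(A(u)-N(u)\big)+\big(N(u)-M(u)\big)+\big(M(u)-\hat M(u)\big)\Big].
\]
We bound the three sums uniformly in $s$.

In $\sum_{u=s+1}^\ell N(u)$, each $A(u)$ with $s<u\le\ell-m+1$ has total weight $1$. So the first sum is at most the number of arrivals in the last $m$ frames, whose mean is at most $m\nu\le2\lambda$. The third sum is at most $2\lambda$, by \eqref{e:err} and \eqref{e:D}.

For the second sum, write $N_v(u)-\rho F=m^{-1}\sum_{w=0}^{m-1}\eta_{v,w}(u)$, where
\[
\eta_{v,w}(u)=\sum_{e\text{ unreserved at }v}\big(A_e(u)-\rho\nu\big)+\sum_{e\text{ reserved at }v}\big(A_e(u-w)-\rho\nu\big).
\]
For fixed $v$ and $w$, these variables involve disjoint sets of arrivals at port $v$, and so they are independent across $u$. Put $\theta=1/(134f)$. By Theorem~\ref{t:conc}(a), $\E e^{\pm\theta\eta_{v,w}(u)}\le e^{\theta^2F}$. By \eqref{e:F}, \eqref{e:M}, and the inequality $\theta\sum_v|\kappa^v|\le1/(2f)$,
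\[
\Delta\sum_{u=s+1}^\ell\big(N(u)-M(u)\big)\le1+\sum_v\frac{|\kappa^v|}{m}\sum_{w=0}^{m-1}\ \sum_{u=s+1}^\ell\big(\operatorname{sgn}(\kappa^v)\,\eta_{v,w}(u)-\theta F\big).
\]
By Theorem~\ref{t:king}(b), the maximum over $s$ of each innermost sum has mean at most $134f$. The second sum therefore contributes at most $(1+67\cdot134f)/\Delta\le10^4f/\Delta$.
\end{proof}

\subsection{Queue size analysis}

\paragraph{The case $f\ge8m$.}
A packet present during frame $\ell+1$ is of one of four kinds. It arrived in that frame; or it was released at the end of frame $\ell$, and that frame was good; or it is counted in some $Z_{ij}(\ell)$; or it is backlogged. Each of the first two kinds accounts for at most $nF$ packets in expectation. There are $n\Delta$ reserved queues, so Lemmas~\ref{l:backlog} and \ref{l:held} give
\[
q(\tau)\le2nF+4n\Delta\lambda+10^4nf+2=O\big(n^{5/3}\log(nf)+nf\big).
\]
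Since $\log f\le\log n+f/n$, this is $O(n^{5/3}\log n+nf)$, as required.

\paragraph{The case $f<8m$.}
Here we use plain batching, as in \cite{NMC07}, with the same spare slots as before. Take $F=\lambda\lceil f\rceil^2$, reserve no queues, and release all packets at the end of their frame. Call a port typical in frame $\ell$ if it has at most $F_\ell$ arrivals in that frame. The packets of a good frame are served in the ordinary slots of the next frame, and those of a bad frame join the backlog.

We have $F_\ell-\rho F\ge F/(2f)-1\ge F/(4f)$. By Theorem~\ref{t:conc}(a), a port fails to be typical with probability at most $2e^{-\lambda/64}\le(nf)^{-20}$. A bad frame adds at most $n^2F$ packets, and $F\le(nf)^3$, so the rest of the proof of Lemma~\ref{l:backlog} applies unchanged. Hence $q(\tau)\le2nF+2=O(nf^2\log n)$. Since $f^2=O(n^{2/3})$ in this case, Theorem~\ref{t:upper} follows.\qed

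\section{Discussion}\label{s:disc}

For uniform Bernoulli traffic, Corollary~\ref{c:main} determines, within a factor $O(\log^{7/3}n)$, what can be guaranteed from the laws at the individual ports. For $f\ge n^{2/3}\log n$, which includes the whole regime of \cite{STZ16}, these laws are enough for the optimal order $nf$. For $f=n^{\alpha}$ with $0<\alpha<2/3$, they are not, even together with pairwise independence and knowledge of the future. Any proof of the scaling $nf$ in that range must use further information about the joint law of the arrivals.

Several questions remain. We do not know the correct logarithmic factors. In particular, for fixed $\rho$, our bounds leave the worst case between $n$ and $n\log n$. Our example is only pairwise independent, and it would be interesting to find the worst case when any $r$ of the processes are also required to be independent; the dependence of graph expansion on $r$, studied in \cite{AN08}, should be relevant. Finally, our policy relies on uniform rates, which provide a sparse and well-connected set of queues to reserve. We have not determined the worst case for port-wise independent arrivals with general rates.

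\end{document}
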